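# THE PRICE OF A TRUST RADIUS: OPTIMAL OBJECTIVE-AWARE STEPS FOR POLICY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A natural-gradient step can be limited both by a Fisher trust radius and by the gap to a lower bound on the loss. Chentsov–Polyak Safe Policy Optimization combines these limits using a Euclidean smoothness constant. We show that its step can need $\Omega(1/\varepsilon)$ iterations on a two-state problem. We then replace the smoothness constant by a certified gap computed from past step sizes. For tabular softmax policies, and for log-linear policies with an accurate critic, the new rule reaches accuracy $\varepsilon$ in

$$O\left(\frac{\log K}{1-\gamma}\log\frac1\varepsilon+\sqrt{\frac{\log K}{\delta}\log\frac1\varepsilon}\right)$$

iterations at radius $\delta$, on every finite discounted Markov decision process with $K$ actions. The lower bound on the loss may be arbitrarily loose. The rate involves no state count, distribution mismatch, Fisher eigenvalue, or Polyak–Łojasiewicz constant. For every fixed $K$, we prove a matching lower bound against all nonnegative step sequences that respect the radius. Thus the worst-case price of a trust radius is additive and independent of the horizon.

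## 1 INTRODUCTION

A trust radius forces policy updates to be short, whereas the fastest known guarantees for natural policy gradient prescribe long ones. Geometrically growing steps reach accuracy $\varepsilon$ in $O((1-\gamma)^{-1}\log(1/\varepsilon))$ iterations. A radius or an objective-gap cap can cut any of these steps short. This paper determines how many iterations such cuts must cost.

Our starting point is Theorem 1 of Anonymous (2027), which defines Chentsov–Polyak Safe Policy Optimization (CP-SPO). For a $\beta$-smooth loss $L$ with Fisher matrix $F$ and lower bound $L_{\rm lb}$, it gives the largest step allowed by a lower Taylor model and a quadratic radius:

$$\eta^{\rm CP}=\min\left\{\frac{2\widehat\Delta}{d+\sqrt{d^2+2\beta q\widehat\Delta}},\ \sqrt{\frac{2\delta}{d}}\right\}.\tag{1}$$

Here $\widehat\Delta=L-L_{\rm lb}$, $d=\nabla L^\top F^{-1}\nabla L$, and $q=\|F^{-1}\nabla L\|^2$. That theorem does not ensure descent. The accompanying geometric rate assumes the exact optimal value, a Polyak–Łojasiewicz (PL) inequality, a curvature ratio below four, and a uniform lower bound on $F$. The last condition fails along any softmax run that approaches a deterministic policy.

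We give three results. First, we replace the curvature term in (1) and prove a global linear rate without those four assumptions. Second, we show that the replacement improves the dependence on accuracy exponentially. Third, we prove that, for a fixed number of actions, no nonnegative step rule along the natural gradient improves on our worst-case rate by more than a constant within the same radius. Maximality of a single step is thereby strengthened to minimax optimality of the whole run.

## 2 SETUP AND RELATED WORK

**Objective.** Consider a finite Markov decision process (MDP) with $K\ge2$ actions, transition kernel $P$, rewards in $[0,1]$, discount $\gamma\in(0,1)$, and start distribution $\rho$. Put $H=1/(1-\gamma)$. Write $V^\pi$, $Q^\pi$, and $A^\pi=Q^\pi-V^\pi$ for the usual value functions, $P_\pi$ for the state transition matrix, and $\nu^\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1}$ for the visitation distribution. The loss and its gap are

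$$L(\pi)=-(1-\gamma)V^\pi(\rho)\in[-1,0],\qquad \Delta_t=L(\pi_t)-L^\star .$$

Brackets $\langle\cdot,\cdot\rangle$, variances, and KL divergences are taken over actions at each state. Inequalities between functions are pointwise. We use the performance difference identity (Kakade & Langford, 2002):

$$V^{\pi'}-V^\pi=(I-\gamma P_{\pi'})^{-1}\langle\pi',A^\pi\rangle.\tag{2}$$

**Fisher direction.** Given a critic $\widehat Q_t$, the update and the squared Fisher norm of its direction are

$$\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\,e^{\eta_t\widehat Q_t(s,a)},\qquad d_t=\mathbb E_{\nu^{\pi_t}}\operatorname{Var}_{\pi_t}\widehat Q_t.\tag{3}$$

For a log-linear policy $\pi_\theta\propto e^{\theta^\top\phi}$, the step $\theta+\eta w$ has this form. The critic is $w^\top\phi$ plus any function of the state, and $d=w^\top Fw$. If the critic equals $Q^\pi$, which is always achievable for tabular softmax, the policy gradient theorem gives $Fw=-\nabla L$. For invertible $F$, the direction and $d$ are then those of (1).

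**Assumption 1 (Supplied information).** *Fix $\varepsilon\in(0,1)$ and $D\ge1$. The policy $\pi_0$ has full support, and $\mathrm{KL}(\pi^\star\|\pi_0)\le D$ at every state, for some policy $\pi^\star$ with $V^{\pi^\star}=V^\star$. At each iteration, the critic and a gap estimate $\widehat\Delta_t\in[0,\infty]$ satisfy*

$$\|\widehat Q_t-Q^{\pi_t}\|_\infty\le\tau\le\frac{\varepsilon}{20\sqrt D},\qquad \widehat\Delta_t\ge\Delta_t-\frac\varepsilon4 .$$

This does not restrict the MDP. It holds for uniform $\pi_0$, $D=\max\{1,\log K\}$, exact evaluation, and $\widehat\Delta_t=L(\pi_t)-L_{\rm lb}$ with any valid lower bound.

**Natural gradients and trust regions.** The direction is due to Kakade (2002), and the radius rule to Schulman et al. (2015). Shani et al. (2020) prove sublinear rates for a penalized form of trust-region optimization. Agarwal et al. (2021) prove an $O(1/T)$ rate for constant steps that is independent of the state count. Our Lemma 2 builds on their KL telescoping argument and their bound on the log-normalizer.

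Xiao (2022) obtains a linear rate from geometrically growing steps, with a mismatch coefficient. Johnson et al. (2023), Ju & Lan (2024), and Nanda & Chen (2026) give linear rates without that coefficient, the best being $O(H\log(1/\varepsilon))$. These results impose no movement constraint. Johnson et al. also prove a lower bound on a chain with a specially chosen initial policy. Our horizon lower bound uses a chain too, but starts from the uniform policy.

**Objective-based step sizes.** Hazan & Kakade (2019) handle loose lower bounds in convex optimization by restarts. Li et al. (2024) study Polyak steps for policy gradients empirically. Kunstner et al. (2026) prove a linear rate for a mirror Polyak step under relative smoothness and strong convexity, given the optimal value. Like their proof, ours multiplies one-step inequalities and applies the arithmetic–geometric mean inequality. The inequalities differ, since our objective is nonconvex and its optimal value is unknown.

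**Variance and path length.** Lemma 1 applies the Bellman total-variance argument, familiar from Azar et al. (2013), to the difference of consecutive value functions. The geometrically spaced rewards in our radius lower bound are an analogue of the quadratic examples of Gupta et al. (2021), where a square root of a logarithm governs path length.

## 3 GAP-CERTIFIED STEPS INSIDE A TRUST REGION

The first entry of (1) is within a factor two of $\min\{\widehat\Delta/d,\ (2\widehat\Delta/(\beta q))^{1/2}\}$. We keep the Polyak term and replace the curvature term. For $\kappa\in[1,D]$ and $\delta\in(0,\infty]$, set

$$\Lambda_t=D+\sum_{k<t}\eta_k,\qquad U_t=\frac{4D}{\Lambda_t},\qquad
\eta_t=\min\left\{\frac{\widehat\Delta_t}{d_t},\ \sqrt{\frac{2\delta}{d_t}},\ \frac{\kappa}{HU_t}\right\}.\tag{4}$$

The first two entries are read as $+\infty$ when $d_t=0$. Once $U_t\le\varepsilon$, the method stops, meaning that this and all later steps are zero. The default choice is $\kappa=1$.

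**Theorem 1 (Global rate of the objective-aware step).** *Under Assumption 1, the iteration (3)–(4) has the following properties.*

1. *Certificate. For every $t$,*
$$(1-\gamma)\|V^\star-V^{\pi_t}\|_\infty\le U_t,\qquad V^{\pi_{t+1}}\ge V^{\pi_t}-H\eta_t\tau^2 .$$
2. *Movement. Every step satisfies $\frac12\eta_t^2d_t\le\delta$. If $\kappa=1$, then also $\mathbb E_{\nu^{\pi_t}}\mathrm{KL}(\pi_t\|\pi_{t+1})\le1.44\,\delta$.*
3. *Rate. With $\ell=\log(4/\varepsilon)$, we have $\Delta_T\le\varepsilon$ whenever*
$$T>\frac{6HD\ell}{\kappa}+131\kappa\ell+12\sqrt{\frac{\kappa D\ell}{\delta}}.\tag{5}$$

The proof is in Appendices A.1–A.3. For $\kappa=1$, the right side of (5) is at most $137HD\ell+12\sqrt{D\ell/\delta}$.

**What the certificate provides.** The number $L(\pi_t)-U_t$ is a valid lower bound on the optimal loss, produced by the run itself. With an exact critic, no step decreases the value of any state. Part 2 controls the true finite-step KL divergence without a line search. The rule is defined on policies and uses no Euclidean norm of the parameters.

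### 3.1 Sensitivity to the supplied information

**Objective target.** The bound (5) is the same for an exact target, a loose target, and no target ($\widehat\Delta_t=\infty$). With an exact critic and a valid target, monotonicity makes the stopping test unnecessary. One run then satisfies (5) for all $\varepsilon$ simultaneously.

**Critic.** The errors may be biased and adversarial. Taking $\varepsilon=20\sqrt D\,\tau$ gives a value error of $20\sqrt D\,H\tau$, compared with order $H^2\tau$ in the inexact analysis of Johnson et al. (2023). Error propagation linear in $H$ was shown earlier, at a sublinear rate, for KL-regularized value iteration (Vieillard et al., 2020).

### 3.2 Why the rate holds, and the role of Euclidean curvature

The difficulty is that $d_t$ is measured under the current visitation distribution, while (2) measures progress under the next one. We avoid comparing the two by bounding the *next* gradient. With an exact critic and $\kappa=1$, Lemmas 1 and 2 give

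$$\eta_t\,d_{t+1}\le24(\Delta_t-\Delta_{t+1}),\qquad \sum_t\eta_t\Delta_t\le4D.$$

The radius or the Polyak cap shortens a step only when the gradient is large. The first inequality charges that gradient to progress already made. Neither inequality contains $H$, which explains why the radius term in (5) does not.

The Euclidean certificate cannot give such a rate.

**Proposition 1 (The smooth root is sublinear).** *For $0<\varepsilon\le1/8$, there is a two-state, two-action MDP on which (1), started from the uniform softmax policy, needs at least $1/(52\varepsilon)$ iterations to reach $\Delta_T\le\varepsilon$. This holds for every radius, every $L_{\rm lb}\in[-1,L^\star]$, and every constant $\beta$ valid on all step segments.*

*Proof.* Take two absorbing states of equal initial mass, with reward vectors $(1,0)$ and $(8\varepsilon,0)$. Let $\theta_1,\theta_2$ be the log-odds of the paying actions. The natural-gradient direction is $(1,8\varepsilon)$, so $q\ge1$ and $\theta_1=\sum_t\eta_t$.

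Accuracy $\varepsilon$ requires $\theta_2\ge\log3$, hence $\theta_1\ge\log3/(8\varepsilon)>1$. The path therefore crosses $\theta_1=1$, where $\partial_1^2L=e(e-1)/(2(1+e)^3)>1/25$. Thus $\beta\ge1/25$. Since $\widehat\Delta\le1$, every step is at most $(2\widehat\Delta/(\beta q))^{1/2}\le\sqrt{50}$. The claim follows from $8\sqrt{50}/\log3<52$. □

## 4 A MATCHING LOWER BOUND FOR SCALAR STEPS

**Theorem 2 (Both terms are necessary).** *Let $K\ge2$, $\gamma\ge1/2$, $0<\delta\le1$, $0<\varepsilon\le10^{-6}$, and $\ell_0=\log(1/\varepsilon)$. Run (3) from the uniform policy with exact critics and arbitrary steps $\eta_t\ge0$.*

1. *There is an MDP on which every step sequence with $\frac12\eta_t^2d_t\le\delta$ needs $T\ge\frac1{18}\sqrt{\ell_0\log K/\delta}$ to reach $\Delta_T\le\varepsilon$.*
2. *There is an MDP on which every step sequence needs $T\ge H\ell_0/6000$ to reach $\Delta_T\le\varepsilon$.*

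Appendices A.4 and A.5 give the constructions. The steps may be chosen with full knowledge of the MDP. The theorem therefore covers line searches, every objective target, and every schedule of radii bounded by $\delta$.

**Reading the two theorems together.** For fixed $K$ and this parameter range, the minimax iteration count among nonnegative natural-gradient steps of radius $\delta$ is

$$\Theta\left(\frac{\log(1/\varepsilon)}{1-\gamma}+\sqrt{\frac{\log(1/\varepsilon)}{\delta}}\right),\tag{6}$$

and (4) attains it. The radius leaves the order of the unconstrained complexity unchanged exactly when $\delta=\Omega((1-\gamma)^2/\log(1/\varepsilon))$. For growing $K$, the radius term of (5) with $\kappa=1$ is still sharp. With $\kappa=\sqrt D$, the whole bound is within a factor $O(\sqrt{\log K})$ of optimal.

## 5 IMPLEMENTATION AND LIMITS

**Computational cost.** Compared with the first-order cap used in the CP-SPO experiments, (4) adds one running sum and one comparison.

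**Limitations.** The certificate behind (1) applies to any smooth objective. Our results use the MDP structure and the update (3), so they do not cover additive steps in a nonlinear neural parametrization. We count iterations rather than samples, assume $d_t$ is computed exactly, and require a uniform critic error bound. We do not treat cost constraints or certify a running-best target. The lower bounds concern the natural-gradient direction only.

## 6 CONCLUSION

A certified value gap can replace Euclidean curvature in the objective-aware trust-region step. For softmax policies, the resulting rule converges linearly on every finite discounted MDP with any valid lower bound. Its complexity is optimal for a fixed number of actions. The remaining factor $\sqrt{\log K}$, and a comparable rate with a cost constraint enforced at every iterate, are left open.

## A THEORETICAL SUPPORT

### A.1 Progress controls the next gradient

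Consider one step $\pi^+\propto\pi e^{\eta\widehat Q}$ with $\eta>0$. Let $\widehat Q$ and $\widehat Q^+$ be uniformly within $\tau$ of $Q^\pi$ and $Q^{\pi^+}$. Write $\nu^+=\nu^{\pi^+}$ and $d^+=\mathbb E_{\nu^+}\operatorname{Var}_{\pi^+}\widehat Q^+$. Define

$$\widehat A=\widehat Q-\langle\pi,\widehat Q\rangle,\qquad Z=\langle\pi,e^{\eta\widehat A}\rangle,\qquad W=V^{\pi^+}-V^\pi+H\eta\tau^2,\qquad \overline W=(1-\gamma)W(\rho).$$

**Lemma 1.** *We have $0\le\log Z\le\eta W$. If moreover $\eta\widehat A\le\kappa$ and $\eta W\le\kappa$ for some $\kappa\ge1$, then $\eta d^+\le24\kappa\overline W$.*

*Proof.* **Step 1: statewise gain.** Put $j=\langle\pi^+-\pi,\widehat Q\rangle$, $v=\|\pi^+-\pi\|_1$, and $y=\log(\pi/\pi^+)=\log Z-\eta\widehat A$. Then

$$\mathrm{KL}(\pi\|\pi^+)=\log Z,\qquad \mathrm{KL}(\pi^+\|\pi)=\eta j-\log Z.$$

By Pinsker's inequality both are at least $v^2/2$. In particular, $v^2\le\eta j$.

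Let $\alpha=\langle\pi^+,A^\pi\rangle+\eta\tau^2$. Since $\eta\tau v\le(v^2+\eta^2\tau^2)/2$,

$$\eta\alpha\ge\eta j-\eta\tau v+\eta^2\tau^2\ge\eta j-\tfrac12v^2+\tfrac12\eta^2\tau^2 .$$

Consequently,

$$\eta\alpha\ge\log Z\ge0,\qquad 2\alpha\ge j+\eta\tau^2.\tag{7}$$

By (2), $W=\alpha+\gamma P_{\pi^+}W$. Hence $W\ge\alpha$ and $\overline W=\mathbb E_{\nu^+}\alpha$. This proves the first claim.

**Step 2: the old critic under the new policy.** The hypothesis gives $y\ge-\kappa$. On this range, $y(e^y-1)\ge y^2/(1+\kappa)$. For $y\ge0$ this follows from $e^y\ge1+y$, and for $y<0$ from $e^y\le1/(1-y)$. Therefore

$$\eta j=\langle\pi-\pi^+,y\rangle=\langle\pi^+,y(e^y-1)\rangle\ge\frac{\eta^2\operatorname{Var}_{\pi^+}\widehat Q}{1+\kappa}.\tag{8}$$

**Step 3: the change in action values.** The function $Q^{\pi^+}-Q^\pi$ differs from $\gamma PW$ by a constant. The mean of $\gamma PW$ under $\pi^+$ is $W-\alpha$. Jensen's inequality gives

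$$\operatorname{Var}_{\pi^+}(Q^{\pi^+}-Q^\pi)\le\gamma^2P_{\pi^+}(W^2)-(W-\alpha)^2\le\gamma P_{\pi^+}(W^2)-W^2+2\alpha W.$$

Since $\gamma\nu^+P_{\pi^+}\le\nu^+$, the first two terms on the right have nonpositive total mean under $\nu^+$. Using $\eta W\le\kappa$,

$$\eta\,\mathbb E_{\nu^+}\operatorname{Var}_{\pi^+}(Q^{\pi^+}-Q^\pi)\le2\kappa\overline W.\tag{9}$$

**Step 4: combination.** The critic $\widehat Q^+$ is uniformly within $2\tau$ of $\widehat Q+(Q^{\pi^+}-Q^\pi)$. Apply the triangle inequality for the seminorm $f\mapsto(\eta\,\mathbb E_{\nu^+}\operatorname{Var}_{\pi^+}f)^{1/2}$. With $\bar j=\mathbb E_{\nu^+}j$, (8) and (9) give

$$\sqrt{\eta d^+}\le\sqrt{(1+\kappa)\bar j}+2\sqrt{\eta\tau^2}+\sqrt{2\kappa\overline W}.$$

By Cauchy–Schwarz and (7), the first two terms sum to at most $\sqrt{(5+\kappa)(\bar j+\eta\tau^2)}\le\sqrt{12\kappa\overline W}$. Finally, $(\sqrt{12}+\sqrt2)^2<24$. □

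### A.2 The certified gap

Put $\bar\Lambda=5D/\varepsilon$. A nonzero step of (4) requires $\Lambda_t<4D/\varepsilon$, and $\kappa\le D$ gives $\eta_t\le\Lambda_t/(4H)$. Thus $\Lambda_t\le\bar\Lambda$ for all $t$. Assumption 1 gives

$$\tau\bar\Lambda\le\sqrt D/4,\qquad \tau^2\bar\Lambda\le\varepsilon/80.\tag{10}$$

Define the value gap and its versions compensated for critic error:

$$E_t=V^\star-V^{\pi_t},\qquad G_t=E_t+H\tau^2(\bar\Lambda-\Lambda_t),\qquad g_t=(1-\gamma)G_t(\rho).$$

Let $\widehat A_t,Z_t,W_t$ be the quantities of A.1 at step $t$. A zero step has $Z_t=1$ and $W_t=0$. By Lemma 1, $G_t-G_{t+1}=W_t\ge0$. Also $G_t\ge E_t\ge0$ and $\Delta_t\le g_t\le\Delta_t+\varepsilon/80$.

**Lemma 2.** *For every $T\ge0$, $\ \|G_T\|_\infty+2\tau\le HU_T$ and $\sum_{t<T}\eta_tg_t\le4D$.*

*Proof.* Summation by parts gives two expressions for one function of the state:

$$R:=\Lambda_0G_0+\sum_{t<T}\eta_tG_t=\Lambda_TG_T+\sum_{t<T}\Lambda_{t+1}W_t.\tag{11}$$

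By Lemma 1 and $H\eta_t\le\Lambda_{t+1}/4$, we have $H\sum_{t<T}\log Z_t\le R/4$.

The update (3) and $|\widehat A_t-A^{\pi_t}|\le2\tau$ imply

$$\eta_t\langle\pi^\star,A^{\pi_t}\rangle\le\mathrm{KL}(\pi^\star\|\pi_t)-\mathrm{KL}(\pi^\star\|\pi_{t+1})+\log Z_t+2\tau\eta_t.$$

Sum over $t<T$ and apply $(I-\gamma P_{\pi^\star})^{-1}$, which is nonnegative with row sums $H$. By (2),

$$\sum_{t<T}\eta_tE_t\le HD+\tfrac14\|R\|_\infty+2H\tau\bar\Lambda .$$

In the first expression for $R$, we have $\Lambda_0E_0\le HD$, and the compensation terms total at most $H\tau^2\bar\Lambda^2$. By (10) and $D\ge1$,

$$\tfrac34\|R\|_\infty\le\left(2+\tfrac12+\tfrac1{16}\right)HD,\qquad\text{so}\qquad\|R\|_\infty\le\tfrac72HD.$$

Now (11) gives $\sum_{t<T}\eta_tg_t\le\frac72D$ and $\|G_T\|_\infty\le\frac72HD/\Lambda_T$. By (10), $2\tau\le\frac12HD/\Lambda_T$, which completes the proof. □

### A.3 Proof of Theorem 1

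**Step 1: certificate and movement.** Part 1 follows from Lemma 2 and $W_t\ge0$.

Since $Q^{\pi_t}\le V^\star$, Lemma 2 gives $\widehat A_t\le E_t+2\tau\le HU_t$. It also gives $W_t\le G_t\le HU_t$. The third cap in (4) therefore ensures the hypotheses of Lemma 1, and

$$\eta_td_{t+1}\le24\kappa(g_t-g_{t+1}).\tag{12}$$

The second cap gives $\frac12\eta_t^2d_t\le\delta$. If $\kappa=1$, apply $e^x\le1+x+(e-2)x^2$, valid for $x\le1$, to $x=\eta_t\widehat A_t$. This yields

$$\mathbb E_{\nu^{\pi_t}}\mathrm{KL}(\pi_t\|\pi_{t+1})=\mathbb E_{\nu^{\pi_t}}\log Z_t\le(e-2)\eta_t^2d_t\le1.44\,\delta .$$

**Step 2: steps at the third cap.** Suppose $T\ge1$ and $\Delta_T>\varepsilon$. We show that $T$ is at most the right side of (5).

For all $t\le T$, we have $U_t\ge g_t\ge g_T>\varepsilon$, so the method has not stopped. Moreover,

$$\widehat\Delta_t\ge g_t-\varepsilon/80-\varepsilon/4\ge g_t/2,$$

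so $\eta_t>0$. Call a step *full* if $\eta_t=\kappa/(HU_t)$, and *short* otherwise.

A full step multiplies $\Lambda_t$ by $1+\kappa/(4HD)$, while $\Lambda_T/\Lambda_0<4/\varepsilon$. Since $\log(1+x)\ge4x/5$ on $[0,1/4]$, at most $5HD\ell/\kappa$ of the steps $0,\dots,T-1$ are full.

**Step 3: a telescoping product.** Put $u_t=\eta_t/g_t$ and $c_t=1-g_{t+1}/g_t\ge0$. Since $g_0\le2$,

$$\sum_{t<T}c_t\le\log(g_0/g_T)\le\ell .$$

At a full step $t\ge1$, we have $u_{t-1}/u_t\le1$, because the third cap is nondecreasing and $g_t$ is nonincreasing.

At a short step, either $\eta_td_t=\widehat\Delta_t\ge g_t/2$ or $\eta_t^2d_t=2\delta$. In both cases,

$$\frac1{u_t}\le2d_t\left(1+\frac{\eta_tg_t}{4\delta}\right).$$

For $t\ge1$, (12) gives $u_{t-1}d_t\le24\kappa c_{t-1}$. Hence a short step satisfies

$$\frac{u_{t-1}}{u_t}\le48\kappa\,c_{t-1}\left(1+\frac{\eta_tg_t}{4\delta}\right).$$

Let $n$ be the number of short steps among $1,\dots,T-1$. If $n\ge1$, multiply the ratios over $1\le t<T$. Apply the arithmetic–geometric mean inequality separately to the two families of factors, using $\sum\eta_tg_t\le4D$ for the second. This gives

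$$\frac{u_0}{u_{T-1}}\le\left[\frac{48\kappa\ell}{n}\left(1+\frac D{n\delta}\right)\right]^n.\tag{13}$$

**Step 4: endpoints.** We have $u_{T-1}\le\kappa/(H\varepsilon^2)$. Also $U_0=4$ and $d_0\le(H/2+\tau)^2\le H^2$. Checking the three caps at $t=0$ gives

$$\frac1{u_0}\le\max\left\{2d_0,\ g_0\sqrt{\frac{d_0}{2\delta}},\ \frac{4Hg_0}\kappa\right\}\le8H^2(1+\delta^{-1/2}).$$

Thus $\log(u_{T-1}/u_0)\le M:=2\ell+\kappa+\log H+\delta^{-1/2}$.

If $n>M$, the bracket in (13) is at least $1/e$. Since $48e<131$, this implies $n^2\le131\kappa\ell(n+D/\delta)$, and so

$$n\le131\kappa\ell+12\sqrt{\kappa D\ell/\delta}.$$

If $n\le M$, the same bound holds after adding $\log H$. Finally, $T\le1+n+5HD\ell/\kappa$ and $1+\log H\le H\le HD\ell/\kappa$. This proves part 3. □

### A.4 Proof of Theorem 2: the radius term

**Construction.** Let $B=1+\log(K-1)\ge\max\{1,\log K\}$ and $b_i=(1+1/B)^{-i}$. Let $m$ be the largest integer with $b_m>16\varepsilon$. Then $b_m\le32\varepsilon$. Since $\log(1+1/B)\ge1/(2B)$, also $m+1\le2B\ell_0$.

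All states are absorbing.

- At state $i\in\{0,\dots,m\}$, one action pays $b_i$ and the others pay zero. Each such state has initial mass $1/(2(m+1))$, and state $m$ receives an additional $1/4$.
- One further state has mass $1/4$. There, $\lfloor K/2\rfloor$ actions pay $1/B$ and the others pay zero.

Here $\nu^\pi=\rho$, and $Q^\pi$ equals the reward $r$ plus a function of the state. With $x=\sum_{k<t}\eta_k$, it follows that $\pi_t\propto e^{xr}$ and $d_t=\mathbb E_\rho\operatorname{Var}_{\pi_t}r$. The paying action at state $i$ has log-odds $xb_i-B+1$. We use that the indicator of an event with log-odds in $[-2,2]$ has variance at least $1/10$.

**Step 1: the distance to be covered.** If $x\le B/b_m$, the log-odds at state $m$ are at most $1$. The paying action is then missed with probability above $1/4$, so $\Delta_t\ge b_m/16>\varepsilon$. Reaching accuracy $\varepsilon$ thus requires $x>B/b_m\ge B/(32\varepsilon)$.

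**Step 2: no initial jump.** If $x\le B$, the paying set at the further state has log-odds in $[-\log2,1]$. Hence $d_t\ge1/(40B^2)$ and $\eta_t\le\sqrt{80\delta}\,B\le9B$. The first value of $x$ above $B$ is therefore at most $10B$.

**Step 3: bounded relative growth.** If $B\le x\le B/b_m$, the largest $i\le m$ with $xb_i\ge B$ satisfies $xb_i\le B+1$. That state has log-odds in $[1,2]$, so

$$d_t\ge\frac{B^2}{20(m+1)x^2}\ge\frac{B}{40\ell_0x^2}.$$

The radius then allows $\log x$ to grow by at most $\eta_t/x\le\sqrt{80\delta\ell_0/B}$. By Steps 1 and 2, such steps must increase it by at least $\log(1/(320\varepsilon))\ge\ell_0/2$ in total. Therefore $T\ge\frac1{18}\sqrt{B\ell_0/\delta}$. □

### A.5 Proof of Theorem 2: the horizon term

**Construction.** We first use rewards in $[-1,1]$. Mapping them to $[0,1]$ by $r\mapsto(1+r)/2$ halves all gaps and advantages. Since the steps are arbitrary, the set of possible policy sequences is unchanged.

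Put $\omega=\gamma^2$, and let $n$ be the largest integer with $\omega^n\ge10\varepsilon$. As $\log(1/\gamma)\le2/H$, we have $n+1\ge\frac H4\log\frac1{10\varepsilon}\ge\frac5{24}H\ell_0$. Since $H\ell_0\ge24$, it follows that $n\ge H\ell_0/6\ge H$.

The states are $0,\dots,n$ and an absorbing sink with reward zero. The start state is $n$. State $0$ is absorbing with reward $1$. At state $i\ge1$, one action *continues*: it pays $-\gamma^{2i-1}$ and moves to $i-1$. The other actions pay zero and move to the sink.

Let $p_i$ be the probability of continuing, $z_i$ its log-odds, and $x_i=V^\pi(i)/(H\omega^i)$. Then

$$x_0=1,\qquad x_i=p_i\,(x_{i-1}-1/H)/\gamma .$$

Always continuing gives $x_i=1$. For any policy, induction gives $x_i\le p_1\cdots p_i$, because $(x-1/H)/\gamma\le x$ for $x\le1$. With $\lambda_t=\eta_t/\gamma$, the update is

$$z_{i,t+1}=z_{i,t}+\lambda_t\omega^i(Hx_{i-1,t}-1).\tag{14}$$

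No state depends on a higher one, so we may extend these recursions to all $i\ge1$.

**Step 1: a front beyond which continuing remains unlearned.** Let $S_t=\sum_{k<t}\lambda_k$ and $\zeta=e^{-1/4}$. We construct integers $0=f_0<f_1<\cdots$ such that

$$z_{i,t}\le\zeta^{\,i-f_t}-\tfrac12S_t\omega^i\qquad\text{for all }i>f_t.\tag{15}$$

At $t=0$ this holds because $z_{i,0}=-\log(K-1)\le0$.

Assume (15) at time $t$, and write $f=f_t$. For $y\ge0$, the tangent at zero of the convex function $\log(1+e^{y-1})$ shows that it is at least $(1+y)/4$. Hence

$$p_{i,t}\le\exp\left(-\tfrac14\left(1+\tfrac12S_t\omega^i\right)\right)\le\zeta\qquad(i>f).\tag{16}$$

Define

$$Y_j=\sum_{i=f+1}^{f+j}\left(1+\tfrac12S_t\omega^i\right),\qquad \sigma_j=\min\{1,\lambda_t\omega^{f+j}\}.$$

Let $j=j_t$ be the least positive integer with $Y_j\ge10\sqrt{H\sigma_{j+1}}$. It exists because $Y_j\ge j$. Set $f_{t+1}=f+j$.

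Since $e^x\ge x^2$ for $x\ge0$, we have $e^{Y_j/4}\ge6H\sigma_{j+1}$. For $i>f+j$, (16) gives $x_{i-1,t}\le e^{-Y_j/4}\zeta^{\,i-1-f-j}$. There are two cases.

- If $\sigma_{j+1}=1$, then $Hx_{i-1,t}\le1/6$. By (14), $z_i$ decreases by at least $\frac12\lambda_t\omega^i$.
- If $\sigma_{j+1}<1$, then $\lambda_t\omega^i\le\sigma_{j+1}$. Using $\zeta(1-\zeta)>1/6$,
$$\lambda_t\omega^iHx_{i-1,t}\le\tfrac16\zeta^{\,i-1-f-j}\le(1-\zeta)\zeta^{\,i-f-j}\le\zeta^{\,i-f-j}-\zeta^{\,i-f}.$$

In both cases, (15) holds at time $t+1$.

**Step 2: the front has bounded average speed.** Put $m_t=\frac12S_t\omega^{f_t}$ and $\bar m=\omega^jm_t$. Minimality of $j$ gives

$$(j-1)(1+\bar m)\le Y_{j-1}\le10\sqrt{H\sigma_j},$$

which also holds when $j=1$, since $Y_0=0$. Moreover, $m_{t+1}\ge\bar m+\sigma_j/2$.

Let $\Psi(m)=m/(1+m)\in[0,1)$. Since $\sigma_j\le1$,

$$\Psi(m_{t+1})-\Psi(\bar m)\ge\frac{\sigma_j}{3(1+\bar m)^2}\ge\frac{(j-1)^2}{300H}.$$

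For every $m\ge0$, we also have $\Psi(m)-\Psi(\omega m)\le1-\omega\le2/H$. Thus $\Psi(m_t)-\Psi(\bar m)\le2j/H$. Combining these two bounds and summing over $t<T$ gives

$$\sum_{t<T}(j_t-1)^2\le300H+600f_T .$$

If $f_T\ge H$, Cauchy–Schwarz yields $(f_T-T)^2\le900\,Tf_T$. As $T\le f_T$, we obtain $f_T\le31\sqrt{Tf_T}$, that is, $f_T\le961\,T$.

**Step 3: the remaining gap.** If $f_T<n$, then (16) gives $x_{n,T}\le\zeta$. After rescaling the rewards, $\Delta_T\ge\frac12\omega^n(1-\zeta)>\varepsilon$. Accuracy $\varepsilon$ therefore forces $f_T\ge n\ge H$, and Step 2 gives $T\ge n/961\ge H\ell_0/6000$. □
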